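\documentclass[10pt,a4paper,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Optimal Rates in Generalized Ulam's Game\\
for Semi-Static Strategies and for Many Arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In Peczarski's generalization of Ulam's game a function of $k$ arguments is
evaluated by yes/no questions about single arguments, and a fraction
$\varepsilon$ of the answers may be false.
He conjectured that a small fraction of lies costs only a constant factor, and
he asked for a constructive proof giving a semi-static strategy, one in which
the order of the arguments is fixed beforehand.
We find the best possible factor for such strategies, for every $k$ and every
$\varepsilon$.
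Their asymptotic rate on the worst function is exactly $C(k\varepsilon)/k$,
where $C$ is the Berlekamp--Zigangirov capacity of ordinary Ulam's game.
For unrestricted strategies we prove that the optimal rate tends to
$(1-\sqrt{k\varepsilon})^2$ when $k\to\infty$ with $k\varepsilon\in(0,1)$ fixed.
Equivalently, these are capacities of deterministic interactive coding over an
adversarial binary channel whose output is seen by all parties, the sender
included.
\end{abstract}

\section{Introduction}

We study the game ${\cal G}\langle f,q,l\rangle$ of Peczarski \cite{Pec}.
A function $f$ on a finite product $X_1\times\ldots\times X_k$ is given, and
Carole holds an input $(x_1,\ldots,x_k)$.
Paul adaptively asks at most $q$ yes/no questions, each about one argument
$x_j$.
Up to $l$ answers may be lies.
Paul wins if $f$ is constant on the inputs which contradict at most $l$ answers.
His strategy is \emph{semi-static} if the index $j$ depends only on how many
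questions have been asked.
The \emph{complexity} of $f$ is the number of questions needed when $l=0$.
A strategy is the same thing as a $k$-party protocol with noiseless feedback,
and a semi-static strategy is such a protocol with a fixed order of speaking.

Let $n_k(q,l)$ be the largest $n$ such that Paul wins
${\cal G}\langle f,q,l\rangle$ for every $k$-argument function of complexity
at most $n$.
Let $n^{\rm s}_k(q,l)$ be the same number for semi-static strategies.
The ratio $n/q$ is called the \emph{rate}.
Conjecture~1 of \cite{Pec} says that the rate stays positive if
$\varepsilon=l/q$ is below some constant $\varepsilon_g$.
That paper derives the case $k=2$, with $\varepsilon_g=1/240$, from Schulman's
theorem \cite{Sch}, and asks for a constructive proof with a semi-static
strategy.
The constant has to depend on $k$, because for the parity of $k$ bits Carole
can spend all her lies on the least asked bit.
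Our goal is the exact trade-off between the rate and $\varepsilon$.

For $k=1$ this trade-off is classical.
Logarithms are to base $2$, and $h$ is the binary entropy.
Put $\delta_0=(3-\sqrt5)/4$ and
$$C(\delta)=\begin{cases}
1-h(\delta)&\text{if }0\le\delta\le\delta_0,\\
(1-3\delta)\log\frac{1+\sqrt5}2&\text{if }\delta_0\le\delta\le1/3,\\
0&\text{if }\delta\ge1/3.
\end{cases}$$
Berlekamp \cite{Ber} proved that $N$ questions with $(\delta+o(1))N$ lies can
distinguish at most $2^{(C(\delta)+o(1))N}$ values.
His constructions and those of Zigangirov \cite{Zig} attain this bound.

For $k=2$, Efremenko, Gelles and Haeupler \cite{EGH} showed that with feedback
the tolerable fraction of errors is $1/6$ for a fixed order and $1/3$ for an
arbitrary order.
Their fixed-order scheme, applied after padding the protocol to an alternating
one, has rate $(1-6\varepsilon)/4$.
The rate as $\varepsilon\to0$ was studied with feedback in \cite{Pan,GH} and
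without it in \cite{KR,Hae}.
For many parties, Jain, Kalai and Lewko \cite{JKL} tolerate a fraction
$\Theta(1/k)$ at a constant rate without feedback.
Kenyon and Yao \cite{KY} bound the cost of lies for Boolean arguments up to
constant factors.
None of these results determines the optimal rate for a given positive
$\varepsilon$ below the threshold.

We prove two theorems.
Theorem~\ref{semi} says that the optimal semi-static rate is
$C(k\varepsilon)/k$ for all $k$ and $\varepsilon$.
A function which needs almost no interaction already forces this bound.
The main point is that no pattern of interaction is any worse.
The proof is constructive, so for each fixed $k$ it gives the strategy
requested in \cite{Pec}, with constants that cannot be improved.
Theorem~\ref{many} says that the optimal unrestricted rate at
$\varepsilon=\delta/k$, where $0<\delta<1$, tends to $(1-\sqrt\delta)^2$ as
$k\to\infty$.
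There Paul's strategy is simple and the work is in the lower bound on the
number of questions.

Several ingredients are borrowed.
Weighting candidates by the number of lies goes back to \cite{Ber}, and
exponential weights appear in \cite{AD}.
Rewinding after a failed check is standard \cite{Sch,Pan,EGH}.
Entropy arguments for pointer jumping are used in \cite{NW,KR}.
The only result we use without proof is Berlekamp's bound stated above.

\section{Balanced Rounds}

Fix the tree of a strategy which evaluates $f$ without lies.
We delete the nodes which no input reaches and contract the nodes with one
child.
An internal node is \emph{owned} by the index about which it asks.
The inputs reaching a node $v$ form a product
$R_1(v)\times\ldots\times R_k(v)$.
At a node owned by $i$ the set $R_i$ is split between the two children and the
other sets do not change.

Give the leaves weights $w(z)\ge0$ with total $W$, and write $w(v)$ for the
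weight of the leaves below $v$.
In ordinary Ulam's game one question can cut off any set of candidates.
Here this is impossible.
We show that one question to each argument is nevertheless enough to halve the
weight, up to a small error.

\begin{definition}
A \emph{round} is a tuple of questions $s_j\colon X_j\to\{+1,-1\}$,
$j=1,\ldots,k$.
A leaf $z$ \emph{fixes} $j$ if $s_j$ is constant on $R_j(z)$, and then
$s_j(z)$ denotes this constant.
Answers $a_1,\ldots,a_k$ \emph{hit} $z$ if $z$ fixes some $j$ with
$s_j(z)\ne a_j$.

An \emph{allocation} for the round consists of shares $u_j(z)\ge0$, nonzero
only when $z$ fixes $j$, such that
$$\sum_j u_j(z)\le w(z)\ \text{ for every }z,\qquad
\sum_z u_j(z)s_j(z)=0\ \text{ for every }j.$$
Its \emph{defect} is $W-\sum_{j,z}u_j(z)$.
\end{definition}

If the leaf of Carole's input is hit, then the round contains a lie.
Each answer $a_j$ disagrees with exactly half of the weight allocated to $j$.
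So, whatever the answers are,
\begin{equation}\label{hit}
\text{the weight of the hit leaves is at least }(W-\text{defect})/2 .
\end{equation}

\begin{lemma}\label{walk}
Some round has an allocation whose defect is at most $\max_z w(z)$.
\end{lemma}

\begin{proof}
We walk down from the root.
At a node owned by $i$ we move to one child, and $i$ \emph{cuts off} the other
child with a sign.
This means that $s_i$ takes that sign on the set $R_i$ of the child, and that
all the weight below the child is allocated to $i$.
Let $D_j$ be the signed sum of the weights cut off by $j$ so far.
We treat $0$ as positive.
At the current node $v$ we maintain
\begin{equation}\label{inv}
\sum_j|D_j|\le w(v).
\end{equation}

Let $v$ be owned by $i$.
Call one child $c$ \emph{preferred}, by any rule, and let $c'$ be the other.
Put
$$d=|D_i|,\qquad e=\sum_{j\ne i}|D_j|,\qquad\Gamma=w(c)-w(c')-d.$$
\begin{itemize}
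\item[(a)] If $\Gamma>e$, cut off $c'$ with the sign of $D_i$ and move to $c$.
The sum in (\ref{inv}) becomes $d+w(c')+e<w(c)$.
\item[(b)] If $\Gamma<-e$, cut off $c$ with the sign opposite to $D_i$ and move
to $c'$.
The sum becomes $|d-w(c)|+e$.
This is at most $w(c')$, since $w(c)-d+e<w(c')$ by the assumption and
$d-w(c)+e\le w(c')$ by (\ref{inv}).
\item[(c)] If $|\Gamma|\le e$, stop.
\end{itemize}
We also stop on reaching a leaf.

Suppose that we stop at a leaf $z$.
Each $s_j$ is still undefined exactly on $R_j(z)$.
There we give it the sign opposite to $D_j$, and we put $u_j(z)=|D_j|$.
By (\ref{inv}) this is an allocation, and its defect is
\begin{equation}\label{defect}
w(z)-\sum_j|D_j| .
\end{equation}

Suppose that we stop at $v$ by rule (c).
Give $s_i$ the sign of $D_i$ on $R_i(c')$ and the opposite sign on $R_i(c)$.
Allocate to $i$ the weight $t'=(w(v)-e-d)/2$ from below $c'$ and the weight
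$t=t'+d$ from below $c$.
This balances $i$.
It is possible because $t'\ge0$ by (\ref{inv}), while $t'\le w(c')$ and
$t\le w(c)$ are equivalent to $\Gamma\le e$ and $\Gamma\ge-e$.
Exactly $e$ of the weight below $v$ remains.
For every $j\ne i$ give $s_j$ the sign opposite to $D_j$ on $R_j(v)$, and
allocate to $j$ the amount $|D_j|$ of that remainder.
The defect is $0$.
\end{proof}

The linear part of $C$ comes from positions with three heavy candidates.
To reach it we need a sharper bound.
Let $z_1,z_2,z_3$ be the three heaviest leaves, with weights
$w_1\ge w_2\ge w_3$.
If there are only two leaves, put $w_3=0$.

\begin{lemma}\label{three}
If $w_1\le W/2$, then some round has an allocation whose defect is at most
$(w_1+w_2+w_3)/3$.
\end{lemma}

\begin{proof}
We run the walk twice.
The first walk prefers the child containing $z_1$, and if there is none, the
child containing $z_2$.
The second walk exchanges these roles.
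We may assume that both defects exceed $w_3$, so that each walk ends at $z_1$
or at $z_2$.

If the first walk ended at $z_1$, it would use rule (a) only.
Then $\sum_j|D_j|=W-w_1$ and the defect would be $2w_1-W\le0$.
Hence the first walk ends at $z_2$.
For the same reason the second one ends at $z_1$.

Let $v$ be the least common ancestor of $z_1$ and $z_2$, let $i$ be its owner,
and let $c_1,c_2$ be its children containing $z_1,z_2$.
Both walks reach $v$ by rule (a) only.
So they arrive with the same $d$ and $e$, which are the total weights cut off
above $v$ by $i$ and by the other indices.
At $v$ both use rule (b).
Afterwards they use only rule (a), which does not decrease $\sum_j|D_j|$.
By (\ref{defect}) their defects are at most
$$w_2-e-|d-w(c_1)|\qquad\text{and}\qquad w_1-e-|d-w(c_2)| .$$

We build a third round.
Keep the weights of the leaves cut off by $i$ above $v$, replace all other
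weights by $0$, and apply Lemma~\ref{walk}.
This allocates at least $d-w_3$.
For each leaf $z$ whose weight was kept, $R_i(z)$ is disjoint from $R_i(v)$.
Therefore the allocation stays valid if we redefine $s_i$ to be $+1$ on
$R_i(c_1)$ and $-1$ on $R_i(c_2)$.
Now return to the original weights and allocate to $i$ a further
$\min(w(c_1),w(c_2))$ from below each of $c_1$ and $c_2$.
Since $W=d+e+w(c_1)+w(c_2)$, the defect is at most
$$w_3+e+|w(c_1)-w(c_2)| .$$
By the triangle inequality the three defects sum to at most $w_1+w_2+w_3$.
We take the smallest one.
\end{proof}

\section{Semi-Static Strategies}

\begin{theorem}\label{semi}
For every $k\ge1$ and every $\varepsilon>0$,
$$\lim_{q\to\infty}\frac{n^{\rm s}_k(q,\lfloor\varepsilon q\rfloor)}q
=\frac{C(k\varepsilon)}k .$$
\end{theorem}

For example, with two arguments and $5\%$ of lies, about $3.77n$ questions are
asymptotically sufficient for every function of complexity $n$, and for some
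functions a semi-static strategy needs that many.
The two subsections below prove the two inequalities.

\subsection{Strategy for Paul}

\begin{lemma}\label{paul}
Let $f$ have complexity at most $n$, let $0<\lambda\le\sqrt5-2$, and let
$N\ge1$ satisfy
\begin{equation}\label{cond}
n+\bigl(l+3\sqrt N\bigr)\log\frac1\lambda\le N\log\frac2{1+\lambda}.
\end{equation}
Then Paul wins ${\cal G}\langle f,kN,l\rangle$ by asking about the arguments
in cyclic order.
\end{lemma}

\begin{proof}
We may assume that the tree has at least two leaves.
Define $\tau>0$ by $\lambda^\tau=(1+\lambda)/2$.
We have $(1+\lambda)^3-8\lambda=(\lambda-1)(\lambda^2+4\lambda-1)\ge0$, and
hence $\tau\le1/3$.
Put $m=\sqrt N$, $\beta=\ln(1/\lambda)>1$ and
$$\psi(y)=\frac1{m\beta}\int_0^m\ln\bigl(1+\lambda^{y+t}\bigr)\,dt .$$
With $p(y)=\lambda^y/(1+\lambda^y)$ we get
$\psi'(y)=-\frac1m\int_0^mp(y+t)\,dt$ and $\psi''(y)=(p(y)-p(y+m))/m$.
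Using also $\ln a\le\ln(1+a)\le a$, we obtain
\begin{equation}\label{psi}
-1<\psi'<0,\qquad0<\psi''<\frac1m,\qquad
\max\Bigl(0,-y-\frac m2\Bigr)\le\psi(y)\le\lambda^y .
\end{equation}
Let $\omega(y)=\psi(y-\tau)-\psi(y+1-\tau)>0$.
We need two estimates:
\begin{align}
\psi(y-\tau)-\psi(y)&\le\omega(y)/2,\label{half}\\
\psi(y-\tau)-\psi(y)&\le\omega(y)/3+1/(8m).\label{third}
\end{align}
The first holds because $\psi(y)$ is a concave function of $\lambda^y$, and
$\lambda^y$ is the average of $\lambda^{y-\tau}$ and $\lambda^{y+1-\tau}$.
For the second, the chord of $\psi$ over $[y-\tau,y+1-\tau]$ has the value
$\psi(y-\tau)-\tau\omega(y)$ at $y$.
By (\ref{psi}) this exceeds $\psi(y)$ by at most $1/(8m)$, and $\tau\le1/3$.

Paul plays $N$ rounds.
He keeps the number $l_z$ of rounds which have hit the leaf $z$, and a real
number $\sigma$ which starts at $-n/\log(1/\lambda)$.
Put $y_z=l_z-\sigma$ and
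$$V=\sigma-\frac12\sum_z\psi(y_z).$$
Before each round he computes the weights $w(z)=\omega(y_z)$.
We show that he can increase $V$ by at least $\tau-1/m$.
Note that if he adds $\tau$ to $\sigma$ after a round, then
$\sum_z\psi(y_z)$ changes by
\begin{equation}\label{change}
\sum_z\bigl(\psi(y_z-\tau)-\psi(y_z)\bigr)-\sum_{z\text{ hit}}w(z).
\end{equation}

If $w_1\le W/2$, he plays the round of Lemma~\ref{three} and adds $\tau$ to
$\sigma$.
Apply (\ref{third}) to the three heaviest leaves and (\ref{half}) to the rest.
The first sum in (\ref{change}) is at most $W/2-(w_1+w_2+w_3)/6+3/(8m)$.
By (\ref{hit}) the second sum is at least $W/2-(w_1+w_2+w_3)/6$.
So $V$ grows by at least $\tau-1/m$.

If $w_1>W/2$, he asks for every $j$ whether $x_j\in R_j(z_1)$.
If some answer is ``no'', then $z_1$ is hit and he adds $\tau$ to $\sigma$.
By (\ref{half}) the change (\ref{change}) is negative, so $V$ grows by at
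least $\tau$.
If all answers are ``yes'', then every leaf $z\ne z_1$ is hit, since
$R_j(z)\cap R_j(z_1)=\emptyset$ for the owner $j$ of their least common
ancestor.
In this case he adds $1$ to $\sigma$.
Then $y_{z_1}$ drops by $1$ and no other $y_z$ changes.
As $|\psi'|<1$, the potential $V$ grows by at least $1/2>\tau$.

There are at most $2^n$ leaves and initially $\psi(y_z)\le2^{-n}$.
Hence after $N$ rounds, by (\ref{cond}),
$$V\ge-\frac n{\log(1/\lambda)}-\frac12+N\tau-m\ge l+2m-\frac12>l+\frac m2 .$$
On the other hand, for any two different leaves $z,z'$ the bounds (\ref{psi})
give
$$V\le\sigma+\frac{y_z+y_{z'}+m}2=\frac{l_z+l_{z'}}2+\frac m2 .$$
So at most one leaf has $l_z\le l$.
Every input which contradicts at most $l$ answers leads to that leaf, and Paul
knows the value of $f$.
\end{proof}

Put $\delta=k\varepsilon$, $N=\lfloor q/k\rfloor$ and
$l=\lfloor\varepsilon q\rfloor$.
Condition (\ref{cond}) allows
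$$n=N\Bigl(\log\frac2{1+\lambda}-\delta\log\frac1\lambda\Bigr)-O(\sqrt N).$$
For $\delta\le\delta_0$ take $\lambda=\delta/(1-\delta)\le\sqrt5-2$.
For $\delta_0<\delta<1/3$ take
$\lambda=\sqrt5-2=\bigl(\frac{1+\sqrt5}2\bigr)^{-3}$.
In both cases the bracket equals $C(\delta)$.
For $\delta\ge1/3$ there is nothing to prove.

\subsection{Function Attaining the Bound}

The following example is used for two parties and random noise in \cite{BKOS}.
Let $x_1=(s,y_1)$ and $x_j=y_j$ for $j>1$, where $s\in\{1,\ldots,k\}$ and each
$y_j$ has $n-\lceil\log k\rceil$ bits.
The function $f=y_s$ has complexity at most $n$.

A semi-static strategy with $q$ questions reserves at most $q/k$ of them for
some index $j$.
Fix $s=j$ and all $y_i$ with $i\ne j$, and answer the questions about the other
arguments truthfully.
If the strategy is winning, what remains finds $y_j$ with at most $q/k$
questions in spite of $\lfloor\varepsilon q\rfloor$ lies.
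Berlekamp's bound gives $n\le(C(k\varepsilon)+o(1))q/k$.
This completes the proof of Theorem~\ref{semi}.

\section{Unrestricted Strategies}

When Paul may choose the index adaptively, he no longer loses a factor of $k$
in the rate, and a different curve appears.

\begin{theorem}\label{many}
For every $\delta\in(0,1)$,
$$\lim_{k\to\infty}\liminf_{q\to\infty}\frac{n_k(q,\lfloor\delta q/k\rfloor)}q
=\lim_{k\to\infty}\limsup_{q\to\infty}\frac{n_k(q,\lfloor\delta q/k\rfloor)}q
=\bigl(1-\sqrt\delta\bigr)^2 .$$
\end{theorem}

In other words, in this regime the worst function of complexity $n$ needs
$(1+o(1))(\sqrt n+\sqrt{kl})^2$ questions.

\subsection{Strategy for Paul}

Fix an integer $a\ge1$ and put $K=a+k$.
Paul keeps a record of answers, divided into periods of $K$ places, and always
asks the question belonging to the first empty place.
The first $a$ places of a period continue the strategy for the game without
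lies.
Once a leaf is reached, they hold dummy questions.
The last $k$ places are checks ``is $x_j\in R_j(v)$?'' for $j=1,\ldots,k$,
where $v$ is the node to which the record leads.
If a check is answered ``no'', Paul discards this answer together with the last
$K$ entries of the record, or with the whole record if it is shorter.

Every discarded group contains a lie.
Indeed, it reaches back to the previous check of the same $j$ inclusive, or to
the beginning.
If all its earlier answers are true, then $x_j\in R_j(v)$ and the final ``no''
is false.

Let Paul ask $q=K\lceil n/a\rceil+(K+1)l$ questions and discard $b$ groups.
The record then has at least $\lceil n/a\rceil+l-b$ full periods and at most
$l-b$ lies.
Its first $\lceil n/a\rceil$ periods lead to a leaf.
If this leaf were wrong, they would contain a lie, and each of the next $l-b$
periods would contain a false ``yes''.
That is too many, so Paul wins.

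For $l=\lfloor\delta q/k\rfloor$ this gives the asymptotic rate
$\frac aK\bigl(1-(K+1)\delta/k\bigr)$.
With $K=\lceil k/\sqrt\delta\,\rceil$ it tends to $(1-\sqrt\delta)^2$.

\subsection{Strategy for Carole}

Take the complete tree of depth $d$ in which the children of a node are indexed
by $\{0,1\}^k$.
The argument $x_j$ assigns a bit $x_j(v)$ to every internal node $v$.
From $v$ the input moves to the child $(x_1(v),\ldots,x_k(v))$, and the value
of $f$ is the leaf reached from the root.
The complexity of $f$ is at most $kd$.

Let $S$ be a nonempty set of values of one argument, and let $N_v$ be the
number of internal nodes in the subtree of $v$.
The \emph{deficiency} $\Delta(S,v)\ge0$ is $N_v$ minus the entropy of the
restriction to that subtree of a uniformly random element of $S$.
Entropy is subadditive.
So for descendants $u_1,u_2,\ldots$ of $v$ with disjoint subtrees
\begin{equation}\label{super}
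\sum_i\Delta(S,u_i)\le\Delta(S,v).
\end{equation}

\begin{definition}
A \emph{position at $v$} is a product $S_1\times\ldots\times S_k$ of inputs
which all pass through $v$.
Its \emph{cost} is the largest number of answers contradicted by one of these
inputs.
It is \emph{fresh} if $\sum_j\Delta(S_j,v)\le1/100$.
An index $j$ is \emph{free} if each value of $x_j(v)$ occurs in at least a
quarter of $S_j$.
\end{definition}

If $v$ is internal and $\Delta(S_j,v)\le1/100$, then the bit $x_j(v)$ has
entropy at least $0.99$, so each of its values has frequency above $0.4$.
Put $r=\lceil\sqrt k\,\rceil$.

\begin{lemma}\label{refresh}
Let $k$ be large.
Suppose that a position at an internal node $v$ has at least $r$ free indices
and $\sum_j\Delta(S_j,v)\le k^2$.
Then the bits $x_j(v)$ can be fixed, keeping at least a quarter of each $S_j$,
so that the resulting position at a child of $v$ is fresh.
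\end{lemma}

\begin{proof}
Choose the bits of the free indices independently and uniformly, and give every
other index its more frequent bit.
Let $S'_j$ be the part of $S_j$ which is kept.
Conditioning on one bit raises the deficiency by at most $1$ on average, so
$\Delta(S'_j,v)\le4(\Delta(S_j,v)+1)$.
Given the bit of $j$, the child is uniform among at least $2^{r-1}$ children.
By (\ref{super}) the expected total deficiency at the child is at most
$4(k^2+k)/2^{r-1}$, which is below $1/100$ for large $k$.
\end{proof}

The next lemma shows that Paul cannot use the same questions both to go down
the tree and to confirm the earlier answers.

\begin{lemma}\label{phase}
Fix an integer $g\ge1$ and let $k$ be large in terms of $g$.
Consider a fresh position at a node $v$ at least $g+3$ levels above the leaves.
Carole can answer the next $gk$ questions so that, for some
$t\in\{0,\ldots,g\}$, both of the following exist afterwards:
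\begin{itemize}
\item[(i)] a fresh position $t+2$ levels below $v$, with no increase of cost;
\item[(ii)] a fresh position $2$ levels below $v$, with cost increased by at
most $g-t$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $T=gk$ and $\eta=1/(10T)$.
Constants in $O(\cdot)$ depend only on $g$.
First keep in each $S_j$ just one element for every occurring restriction to
the subtree of $v$.
This does not increase $\Delta(S_j,v)$, and now
$\Delta(S,v)=N_v-\log|S|$ for every nonempty $S\subseteq S_j$.
Apply Lemma~\ref{refresh}.
It gives a fresh \emph{main} position $M_1\times\ldots\times M_k$ at a child
$b\in\{0,1\}^k$ of $v$.
Let $A_j=S_j\setminus M_j$.
All indices were free, so $|A_j|\ge|S_j|/4$.
Let $v_i$ be the child of $v$ obtained from $b$ by flipping bit $i$.

On a question about $x_j$, Carole picks an answer which is true for at least
half of $A_j$ and calls it \emph{favoured}.
She replaces $A_j$ by the part on which it is true, whatever she then says.
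If the favoured answer is true for at least $\eta|M_j|$ elements of $M_j$, she
gives it and \emph{marks} $j$.
Otherwise she gives the other answer.
In both cases she restricts $M_j$ to the elements which agree with her answer.
Whenever only $r$ indices remain unmarked, she moves the main position one
level down by Lemma~\ref{refresh} and erases the marks.
Let $t$ be the number of these moves.
She has given at least $t(k-r)$ favoured answers, so $t\le g$ for large $k$.
After the $T$ questions she applies Lemma~\ref{refresh} once more to get
position (i).

We check that the lemma applies each time.
Since the main position was last made fresh, an unmarked set $M_j$ has lost
less than $T\eta=1/10$ of its elements.
So every unmarked index is free.
A question keeps at least the fraction $\eta$ of one set $M_j$, and a move
keeps at least a quarter of each.
Hence at all times
\begin{equation}\label{total}
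\sum_j\Delta(M_j,v)\le1+T\log(10T)+2k(g+2)=O(k\log k).
\end{equation}
By (\ref{super}) the total deficiency at the current node is therefore at most
$k^2$.

It remains to find position (ii).
At most $(g-t)k+gr$ answers were not favoured.
So the number of indices with more than $g-t$ such answers is at most
$$\frac{(g-t)k+gr}{g-t+1}=k-\frac{k-gr}{g-t+1}\le k-\frac k{2g+2}.$$
By (\ref{super}) and (\ref{total}) we have
$\sum_i\sum_j\Delta(M_j,v_i)=O(k\log k)$.
Thus some index $i$ has at most $g-t$ answers which were not favoured and
satisfies $\sum_j\Delta(M_j,v_i)=O(\log k)$.
The set $A_i$ and the sets $M_j$, $j\ne i$, form a position at $v_i$.
Its inputs belong to the initial position.
Among the new answers they contradict only the answers about $x_i$ which were
not favoured.
All but $O(\log k)$ indices have deficiency at most $1/100$ at $v_i$ and so are
free.
Also $\Delta(A_i,v_i)\le\Delta(A_i,v)\le T+3$.
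Lemma~\ref{refresh} now gives position (ii).
\end{proof}

Carole plays $P$ phases of this kind.
After each phase she pays two levels and, at her choice, either $t$ further
levels or $g-t$ lies.
She must choose without knowing the later values of $t$.

\begin{lemma}\label{budget}
Fix $g$ and $\theta\in(0,1)$.
Carole can choose so that she pays at most $\theta^2gP+o(P)$ further levels and
at most $(1-\theta)^2gP+o(P)$ lies.
\end{lemma}

\begin{proof}
Measure the payments in units of $g$ and start with the budgets $A=\theta^2P$
and $B=(1-\theta)^2P$.
In a phase with $\alpha=t/g$ she subtracts either $\alpha$ from $A$ or
$1-\alpha$ from $B$.
The function $\Phi=(\sqrt A+\sqrt B)^2$ starts at $P$, and its partial
derivatives satisfy $1/\Phi_A+1/\Phi_B=1$.
Hence $\alpha\Phi_A\le1$ or $(1-\alpha)\Phi_B\le1$, and she makes the
corresponding payment.
As long as $A,B\ge\sqrt P$, the derivatives $\Phi_{AA}$ and $\Phi_{BB}$ are
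$O(P^{-1/4})$, so $\Phi$ drops by at most $1+O(P^{-1/4})$ in a phase.

If one budget falls below $\sqrt P$, the other is at least $\Phi-O(P^{3/4})$.
This is at least the number of remaining phases minus $O(P^{3/4})$.
She charges all those phases to that other budget and overdraws it by
$O(P^{3/4})$ at most.
\end{proof}

Now fix $\theta\in(1-\sqrt\delta,1)$, then $g$, and then any $k$ large enough
for Lemma~\ref{phase}.
Put $P=\lceil q/(gk)\rceil$ and pad Paul's strategy to $gkP$ questions.
The set of all inputs is a fresh position at the root with cost $0$.
By Lemmas~\ref{phase} and~\ref{budget}, a depth
$$d=\Bigl(\theta^2+\frac2g\Bigr)\frac qk+o(q)$$
is enough for Carole to finish all phases in a fresh position at an internal
node.
Its cost is at most $(1-\theta)^2q/k+o(q)$, which is below
$\lfloor\delta q/k\rfloor$ for large $q$.
This position contains inputs with different values of $f$, so Paul loses.
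Therefore
$$\limsup_{q\to\infty}\frac{n_k(q,\lfloor\delta q/k\rfloor)}q
\le\theta^2+\frac2g$$
for all large $k$.
We can take $g$ as large as we like and $\theta$ as close to $1-\sqrt\delta$ as
we like.
This completes the proof of Theorem~\ref{many}.

\section{Conclusions}

For semi-static strategies and fixed $k$, the asymptotically best overhead in
Peczarski's conjecture is $k/C(k\varepsilon)$, which is finite exactly when
$\varepsilon<1/(3k)$.
For unrestricted strategies it approaches $(1-\sqrt{k\varepsilon})^{-2}$ when
$k$ grows and $k\varepsilon\in(0,1)$ is fixed.
We have not determined the unrestricted rate for any fixed $k\ge2$.

The strategy of Lemma~\ref{paul} is deterministic and explicit, but as
described it keeps a counter for every leaf, and we have not studied its
running time.
Both of Paul's strategies rely on the feedback which is built into the game.
The tree-code conversion proposed in \cite{Pec} for removing the feedback loses
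further factors in the rate and in the tolerated noise.
It would be interesting to know how much of this loss is necessary.

\begin{thebibliography}{99}

\bibitem{AD} J. A. Aslam, A. Dhagat,
Searching in the presence of linearly bounded errors,
\emph{Proc. STOC} 1991, 486--493.

\bibitem{BKOS} A. Ben-Yishai, Y.-H. Kim, O. Ordentlich, O. Shayevitz,
A lower bound on the essential interactive capacity of binary memoryless
symmetric channels, arXiv:1908.07367.

\bibitem{Ber} E. R. Berlekamp,
Block coding for the binary symmetric channel with noiseless, delayless
feedback, in: \emph{Error Correcting Codes}, Wiley, 1968, 61--88.

\bibitem{EGH} K. Efremenko, R. Gelles, B. Haeupler,
Maximal noise in interactive communication over erasure channels and channels
with feedback, arXiv:1501.00624.

\bibitem{GH} R. Gelles, B. Haeupler,
Capacity of interactive communication over erasure channels and channels with
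feedback, \emph{SIAM J. Comput.} 46 (2017), 1449--1472.

\bibitem{Hae} B. Haeupler,
Interactive channel capacity revisited, arXiv:1408.1467.

\bibitem{JKL} A. Jain, Y. T. Kalai, A. Lewko,
Interactive coding for multiparty protocols, \emph{Proc. ITCS} 2015.

\bibitem{KY} C. Kenyon, A. C. Yao,
On evaluating Boolean functions with unreliable tests,
Princeton University report TR-263-90, 1990.

\bibitem{KR} G. Kol, R. Raz,
Interactive channel capacity, \emph{Proc. STOC} 2013, 715--724.

\bibitem{NW} N. Nisan, A. Wigderson,
Rounds in communication complexity revisited,
\emph{SIAM J. Comput.} 22 (1993), 211--219.

\bibitem{Pan} D. Pankratov,
On the power of feedback in interactive channels, manuscript, 2013.

\bibitem{Pec} M. Peczarski,
Strategy in Ulam's game and tree code give error-resistant protocols,
arXiv:cs/0410043.

\bibitem{Sch} L. J. Schulman,
Coding for interactive communication,
\emph{IEEE Trans. Inform. Theory} 42 (1996), 1745--1756.

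\bibitem{Zig} K. Sh. Zigangirov,
On the number of correctable errors for transmission over a binary symmetrical
channel with feedback, \emph{Problems Inform. Transmission} 12 (1976), 85--97.

\end{thebibliography}

\end{document}
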